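# Beyond the Golden Ratio: The Exact Minimax Risk of Recursive Training on Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In recursive training with fresh data, each generation learns from $n$ new real samples and $m$ synthetic samples drawn from its predecessor. The best way to weight the two sources is known. When $m=n$, it multiplies the real-data risk by $0.618\ldots$, the reciprocal of the golden ratio. We determine the best long-run risk over *all* learning procedures for a $d$-dimensional Gaussian mean. The answer has a phase transition at $m=n/4$. For $m\le n/4$, optimal weighting is exactly minimax in every dimension. For $m>n/4$, it is strictly suboptimal in high dimensions, and we give the limit of the minimax risk as $d\to\infty$ in terms of the root of a cubic. At $m=n$ the optimal constant is $0.48497\ldots$, which is smaller than the risk from $2n$ real samples. For $m\gg n$ the optimal risk per coordinate is asymptotically $1/m$, whereas weighting gives $1/\sqrt{nm}$. The optimal procedure passes a codeword from generation to generation inside the fitted model. The matching lower bound rests on a sharp inequality between entropy and Wasserstein distance. As an application, we lower the golden-ratio variance constant in overparametrized linear regression for every feature covariance.

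## 1 Introduction

A model trained on the outputs of an earlier model inherits its errors and adds sampling noise to them. Over many generations this can destroy what was learned, an effect called *model collapse* (Shumailov et al., 2024). A steady supply of real data prevents it (Alemohammad et al., 2024). Synthetic data then becomes useful: when old data is not retained, it is the only route by which past observations reach the current learner. This paper answers two questions about that route. How small can the long-run error be? When does a weighted combination of real and synthetic data attain the minimum?

The sharpest existing results concern weighted estimators. He, Xu and Cheng (2025) compute their long-run risk for Gaussian estimation, generalized linear models and a nonparametric problem. They find that with equal sample sizes the best weight on real data is $1/\varphi$, where $\varphi$ is the golden ratio. Garg, Bhattacharya and Sur (2025) obtain the same weight for minimum-norm interpolation in overparametrized regression. Both papers optimize over weights, which leaves the optimum over all procedures open. Exact constants are also known for specific estimators when data accumulates (Gerstgrasser et al., 2024; Dey and Donoho, 2024). Kanabar and Gastpar (2026a,b) and Amin et al. (2026) allow general learners, but in models where all past data is retained and the difficulty is that the origin of each sample is hidden.

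General procedures are hard to analyze because each fitted model has two roles. It is an estimate of the truth, and it is the only message that its successor receives. In decentralized control, such a double role can make linear rules suboptimal in Gaussian problems (Witsenhausen, 1968). That literature has developed quantized strategies (Mitter and Sahai, 1999), their high-dimensional versions (Grover and Sahai, 2010), examples with chains of memoryless agents (Lipsa and Martins, 2011), and a formulation through optimal transport (Wu and Verdú, 2011). We draw on these ideas. Our problem differs in having infinitely many stages, a fresh observation of one fixed parameter at each stage, and an accuracy requirement on every message. To our knowledge its value was not previously known for any ratio $m/n$.

We study the Gaussian mean problem in the fresh data framework of He et al. (2025) and make three contributions.

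(i) **A sharp lower bound for all learners.** We give an explicit function $r(n/m)$ that bounds the long-run risk of every procedure from below, in every dimension (Theorem 3.1). For $m\le n/4$ it equals the risk of optimal weighting.

(ii) **A learner that attains the bound.** For $m>n/4$, we construct a procedure whose risk approaches $r(n/m)$ in high dimensions (Theorem 3.2). This value is strictly below the risk of every weighted estimator.

(iii) **Consequences in other settings.** In every dimension, including $d=1$, we improve the rate $1/\sqrt{nm}$ to $\log(m/n)/m$ (Theorem 5.1). In overparametrized regression with Gaussian noise, we reduce the variance constant from $0.618$ to $0.485$ (Corollary 5.2).

**Paper Structure.** Section 2 defines the model and the minimax risk. Section 3 states the main theorem, the optimal learner and the inequality behind the lower bound. Section 4 tabulates the risk, Section 5 gives the two further consequences, and Section 6 discusses what remains open. All proofs are in the supplementary material.

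## 2 Problem Setup

The unknown parameter is $\theta\in\mathbb R^d$. Generation $t\ge0$ receives $n$ independent samples from $N(\theta,I)$. If $t\ge1$, it also receives $m$ independent samples from the previous model $N(\hat\theta_{t-1},I)$. It knows which samples are which, and it publishes an estimate $\hat\theta_t$.

A *procedure* is any sequence of measurable rules that compute $\hat\theta_t$ from the samples of generation $t$ and a random seed. The rules may depend on $t$. The seed may be shared between generations, but it is independent of $\theta$ and of all sampling noise. Thus no information about past data reaches generation $t$ except through its synthetic samples.

The deviations of the samples from their two sample means are independent of everything else and have a known law, so we may regard them as part of the seed. Put
$$b=n/m$$
and multiply all vectors by $\sqrt n$. In terms of the two sample means, the process becomes
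$$Y_t=\theta+\varepsilon_t,\qquad Z_t=\hat\theta_{t-1}+\tilde\varepsilon_t,\qquad \hat\theta_t=f_t(Y_t,Z_t,\text{seed}),\tag{2.1}$$
where $\varepsilon_t\sim N(0,I)$ and $\tilde\varepsilon_t\sim N(0,bI)$ are all independent. The rule $f_0$ uses only $Y_0$ and the seed. We use these units from now on.

### 2.1 Risk

The risk of generation $t$ and the *minimax long-run risk* are
$$R_t(\theta)=\frac1d\,\mathbb E_\theta|\hat\theta_t-\theta|^2,\qquad \mathcal R_d(b)=\inf_{\text{procedures}}\ \sup_{\theta\in\mathbb R^d}\ \limsup_{t\to\infty}R_t(\theta).$$
The expectation includes the seed. Ignoring the synthetic data gives risk $1$. Dividing by $n$ converts any risk to the original units.

The weighted rule $\hat\theta_t=wY_t+(1-w)Z_t$ satisfies $R_t=w^2+(1-w)^2(R_{t-1}+b)$. For $w\in(0,1]$, its risk therefore tends to $\big(w^2+(1-w)^2b\big)/\big(w(2-w)\big)$, as in He et al. (2025, Theorem 1). The minimizing weight and the minimum value are both equal to
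$$w(b)=\frac{\sqrt{b^2+4b}-b}{2},\tag{2.2}$$
the positive root of $w^2+bw-b=0$. In particular $w(1)=1/\varphi$.

## 3 Main Results

The function $x\mapsto4x(1+x)^2/(4+3x)$ increases strictly from $0$ to $4$ on $[0,\sqrt2]$. For $0<b<4$, let $x=x(b)\in(0,\sqrt2)$ be the solution of
$$4x(1+x)^2=b\,(4+3x).\tag{3.1}$$
Define
$$r(b)=\begin{cases}w(b),&b\ge4,\\[4pt] x^2+2x-b=\dfrac{x(4+2x-x^2)}{4+3x},&0<b<4.\end{cases}\tag{3.2}$$

### 3.1 The minimax risk

**Theorem 3.1 (Minimax long-run risk).** *For every $d\ge1$ and $b>0$, we have $\mathcal R_d(b)\ge r(b)$. Moreover:*

*(i) If $b\ge4$, that is $m\le n/4$, then $\mathcal R_d(b)=r(b)=w(b)$ for every $d$.*

*(ii) If $b<4$, that is $m>n/4$, then $\lim_{d\to\infty}\mathcal R_d(b)=r(b)<w(b)$.*

The lower bound is proved in Appendix B and the upper bound in Appendix C.

**Equal sample sizes.** For $b=1$, equation (3.1) reads $4x^3+8x^2+x-4=0$. Hence $x\approx0.57638$ and $r(1)\approx0.48497$. A learner given $2n$ real samples and nothing else has minimax risk $1/2$. So $n$ synthetic samples from a well-designed predecessor are worth more than $n$ additional real samples, even though the predecessor is inaccurate. This is possible because the predecessor's estimates concentrate near a discrete set, which lets the successor remove part of the sampling noise exactly.

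**Abundant synthetic data.** As $b\to0$, we have $w(b)\sim\sqrt b$ and $r(b)=b-\frac32b^2+O(b^3)$. Measured by the effective sample size $n/\text{risk}$, weighting achieves about $\sqrt{nm}$. The high-dimensional optimum is $m+\frac32n+O(n^2/m)$.

### 3.2 An optimal learner

Let $b<4$, and set
$$\beta=\frac{x}{4+3x},\qquad c=\frac{x(1+x)}{2+x}\in(0,1),\qquad\alpha=c(1-\beta).\tag{3.3}$$
The learner maintains a codeword $U$ close to $\theta$. Each generation decodes $U$ from its own data and then averages three quantities: the codeword, the real mean and the synthetic mean. Correct decoding reproduces $U$ exactly, so the information in $U$ does not decay. A short acquisition stage finds $U$, and the procedure restarts periodically to clear decoding errors.

The tuning parameters are $u>0$ and integers $2\le k<P$. Put $A=k^4$, and let $[y]_A$ denote the coordinatewise reduction of $y$ modulo $A$ to $[-A/2,A/2)$. The seed has four independent parts:

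- a starting time $t_0$, uniform on $\{0,\dots,P-1\}$;
- a shift $\tau$, uniform on $[0,A)^d$;
- a vector $\zeta\sim N(0,I)$;
- a homogeneous Poisson process $\mathcal C\subset\mathbb R^d$, with $d$ points on average in a ball of radius $\sqrt{ud}$.

Let $Q(y)$ be the point of $\mathcal C$ nearest to $y$ if that point is within distance $\sqrt{ud}$. Otherwise let $Q(y)=y$.

> **Algorithm 1: Recursive training with a persistent codeword**
>
> Generations $t<t_0$ publish $Y_t$. Later generations are grouped into consecutive cycles of length $P$. The generation at position $j\in\{1,\dots,P\}$ of a cycle, with data $(Y,Z)$, acts as follows.
>
> 1. If $j\le k$, compute $\mu_j=Y+\big(1-\frac1j\big)\big[\frac{Z-Y}{A}-\tau-Y\big]_A$. In particular $\mu_1=Y$.
> 2. **Acquire.** If $j<k$, publish $\mu_j+A[\mu_j+\tau]_A$.
> 3. **Encode.** If $j=k$, set $U=Q(\mu_k)$ and publish $U+c(\mu_k-U)+\sqrt{\beta b/(1-\beta)}\,\zeta$.
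> 4. **Maintain.** If $j>k$, set $\hat U=Q\big(\frac{Z+xY}{1+x}\big)$ and publish $(1-\alpha-\beta)\hat U+\alpha Y+\beta Z$.

**Theorem 3.2 (Risk of Algorithm 1).** *Let $b<4$ and $\epsilon>0$. There are $u,k,P,d_0$ such that Algorithm 1 satisfies*
$$R_t(\theta)\le r(b)+\epsilon\qquad\text{for all }d\ge d_0,\ t\ge P,\ \theta\in\mathbb R^d.$$
*For $t\ge P$, the law of $\hat\theta_t-\theta$ depends on neither $t$ nor $\theta$.*

The components of the algorithm have precedents. Sending a codeword together with a linear correction is hybrid digital–analog coding (Mittal and Phamdo, 2002). Poisson codebooks are studied by Anantharam and Baccelli (2015). Step 2 is a scalar form of modulo-lattice modulation (Kochman and Zamir, 2009). Occasionally publishing a poor model to help later generations also appears in Amin et al. (2026) and Kanabar and Gastpar (2026b). The cost of those generations is included in Theorem 3.2.

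### 3.3 The inequality behind the lower bound

No positive lower bound holds for each generation separately. Indeed, the estimate $\mu_k$ in Algorithm 1 has risk $O(1/k)$, obtained at the expense of its predecessors. The proof must therefore charge the accuracy of one generation to the others. We do this with a potential function on the law of the error.

Let $\mathcal P_2$ be the set of probability measures $\rho$ on $\mathbb R^d$ with $M(\rho):=\frac1d\int|y|^2\,d\rho<\infty$. Write $W_2$ for the quadratic Wasserstein distance, $h$ for differential entropy, and
$$\rho^{v}=\rho*N(0,vI),\qquad H_\rho(v)=\frac2d\,h(\rho^v)-\log(2\pi e).$$
Given $b>0$ and $\beta\in(0,1)$, define
$$s=\frac b{1-\beta},\qquad\nu=\beta s,\qquad\sigma^2=\frac{b(1+\beta)}{\beta},\qquad\lambda=\frac{\beta}{b(1-\beta)}.\tag{3.4}$$

**Proposition 3.3 (Entropy and transport).** *Let $0<\beta\le3-2\sqrt2$. There is a measurable functional $\Phi$ on $\mathcal P_2$, with $|\Phi(\rho)|\le C_{b,\beta}(1+M(\rho))$, such that for all $\rho,\bar\rho\in\mathcal P_2$,*
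$$H_\rho(b)+\frac\lambda d\,W_2^2\big(\rho^{\sigma^2},\bar\rho\big)\ \ge\ \log s+1+\Phi(\rho)-\Phi(\bar\rho).\tag{3.5}$$
*Equality holds when $\rho=\bar\rho=N(0,\nu I)$.*

In the application, $\rho$ and $\bar\rho$ are the conditional laws of two consecutive errors given $\theta$ and the seed. The first term measures the noise that a model passes on. The second measures how far the next learner moves its input in order to remove noise. Appendix B bounds their sum by an affine function of two consecutive risks, and the potential then telescopes. Proposition 3.3 is proved in Appendix A.

## 4 Numerical comparison

The table evaluates (2.2) and (3.2); it involves no simulation. The last row is the risk of the mean of $n+m$ real samples.

| $m/n$ | $1/4$ | $1/2$ | $1$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|---|---|
| Optimal weighting, $w(b)$ | 0.828 | 0.732 | 0.618 | 0.500 | 0.270 | 0.0951 |
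| Minimax as $d\to\infty$, $r(b)$ | 0.828 | 0.679 | 0.485 | 0.315 | 0.0878 | 0.00985 |
| All samples real, $n/(n+m)$ | 0.800 | 0.667 | 0.500 | 0.333 | 0.0909 | 0.00990 |

At $m=n$, step 4 of Algorithm 1 places weights of about $0.58$, $0.32$ and $0.10$ on the codeword, the real mean and the synthetic mean.

## 5 Beyond high-dimensional mean estimation

Both results in this section are proved in Appendix D.

**Fixed dimension.** Our construction uses high dimension to reach the exact constant. Scalar rounding already gives the correct rate up to a logarithm.

**Theorem 5.1 (Any dimension).** *There is an absolute constant $C$ such that for all $d\ge1$ and $b\le1/2$,*
$$\tfrac49\,b\le\mathcal R_d(b)\le C\,b\log(1/b).$$

**Overparametrized regression.** Fix a design matrix $\mathbf X$ of rank $d$, a coefficient vector $\omega$ and a test covariance $\Sigma$. Generation $t$ observes real labels $y_t\sim N(\mathbf X\omega,\varsigma^2I)$ and synthetic labels $\tilde y_t\sim N(\mathbf X\hat\omega_{t-1},\varsigma^2I)$, where $\varsigma$ is known. Write $\|v\|_\Sigma^2=v^\top\Sigma v$ and
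$$\mathsf B=\|(I-\mathbf X^\dagger\mathbf X)\omega\|_\Sigma^2,\qquad\mathsf V=\varsigma^2\operatorname{Tr}\big[(\mathbf X^\top\mathbf X)^\dagger\Sigma\big].$$
Garg et al. (2025, Theorem 3.1 and its proof) show that minimum-norm interpolation of optimally mixed labels has long-run prediction risk $\mathsf B+\varphi^{-1}\mathsf V$.

**Corollary 5.2 (Regression).** *For each $\epsilon>0$ there are $d_0$ and $P$ with the following property. For every $\mathbf X$ of rank $d\ge d_0$, some procedure satisfies*
$$\mathbb E\|\hat\omega_t-\omega\|_\Sigma^2\le\mathsf B+\big(r(1)+\epsilon\big)\mathsf V\qquad\text{for all }\omega,\ \Sigma\text{ and }t\ge P.$$
*For in-sample prediction the constant $r(1)$ cannot be improved: every procedure has*
$$\sup_\omega\limsup_{t\to\infty}\mathbb E|\mathbf X(\hat\omega_t-\omega)|^2\ge r(1)\,\varsigma^2d.$$

## 6 Discussion

For a Gaussian mean, weighting makes the best possible use of synthetic data when $m\le n/4$. Above that threshold and in high dimensions, a learner does better by shaping its model so that its successor can denoise it. The golden ratio is the optimal constant for weighting, and $0.48497\ldots$ is the optimal constant over all procedures.

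Several questions remain. For $m>n/4$ we identify the exact constant only as $d\to\infty$, and in a fixed dimension weighting might stay optimal beyond $m=n/4$. Algorithm 1 establishes what is statistically possible but is not practical. It needs cooperating generations that share a seed and know their index, and it searches an unstructured codebook. Structured lattice codes may give an efficient version. Finally, the weighted risk (2.2) recurs across many statistical models, and we do not know whether (3.2) is similarly universal.

---

# Supplementary Material

## A Proof of Proposition 3.3

### A.1 Notation and known results

The constants in (3.4) satisfy
$$s=\nu+b,\qquad\nu+\sigma^2=\frac\nu{\beta^2},\qquad\lambda s=\frac\beta{(1-\beta)^2},\qquad\lambda\sigma^2=\frac{1+\beta}{1-\beta}\le\sqrt2.\tag{A.1}$$
The last inequality is equivalent to $\beta\le3-2\sqrt2$. We use two known results.

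**Entropy along the heat flow** (Stam, 1959; Blachman, 1965; see Dembo et al., 1991). Let $\rho\in\mathcal P_2$ and $v>0$. Let $p_v$ be the density of $\rho^v$, and put $I_\rho(v)=\frac1d\int|\nabla p_v|^2/p_v$. Then
$$\log v\le H_\rho(v)\le\log(v+M(\rho)),\qquad H_\rho'=I_\rho,\qquad\frac1{v+M(\rho)}\le I_\rho(v)\le\frac1v.\tag{A.2}$$
The Blachman–Stam inequality gives $1/I_\rho(v+v')\ge1/I_\rho(v)+v'$. That is,
$$v\mapsto1/I_\rho(v)-v\quad\text{is nondecreasing}.\tag{A.3}$$

**Dimensional Wasserstein contraction** (Bolley et al., 2018, Theorem 1(ii), building on Erbar et al., 2015). Put $\chi(z)=4\sinh^2(z/4)$. For $\rho_1,\rho_2\in\mathcal P_2$,
$$\frac1dW_2^2(\rho_1,\rho_2)\ge\int_0^\infty\chi\big(H_{\rho_1}(v)-H_{\rho_2}(v)\big)\,dv.\tag{A.4}$$
Specifically, for the semigroup $P_t=e^{t\Delta}$ on $\mathbb R^d$ and probability densities $f,g$, the cited theorem states
$$W_2^2(P_tf,P_tg)\le W_2^2(f,g)-8d\int_0^t\sinh^2\Big(\frac{h(P_{t'}f)-h(P_{t'}g)}{2d}\Big)dt'.$$
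To obtain (A.4), apply this to $\rho_1^{v_0}$ and $\rho_2^{v_0}$, substitute $v=v_0+2t'$, and use $W_2(\rho_1^{v_0},\rho_2^{v_0})\le W_2(\rho_1,\rho_2)$. Then let $t\to\infty$ and $v_0\downarrow0$.

### A.2 The potential

Define
$$\psi_\rho(v)=H_\rho(v)-\log(\nu+v),\qquad\kappa(v)=\frac{\sigma^2}{2\sqrt{(\nu+v)(\nu+v+\sigma^2)}},$$
$$\Phi(\rho)=\lambda\int_0^\infty\kappa(v)\psi_\rho(v)\,dv,\qquad J(\rho)=\psi_\rho(b)+\lambda\int_0^\infty\kappa(v)\big[\psi_\rho(v+\sigma^2)-\psi_\rho(v)\big]dv.$$
By (A.2), $-\log(1+\nu/v)\le\psi_\rho(v)\le M(\rho)/(\nu+v)$. The kernel $\kappa$ is bounded and is $O(1/v)$ at infinity. Hence the integrals converge absolutely, and $|\Phi(\rho)|\le C_{b,\beta}(1+M(\rho))$.

**Lemma A.1.** *The left side of (3.5) is at least $\log s+1+J(\rho)+\Phi(\rho)-\Phi(\bar\rho)$.*

*Proof.* Let $z(v)=\log\frac{\nu+v+\sigma^2}{\nu+v}$. Then $\chi'(z(v))=\sinh(z(v)/2)=\kappa(v)$, and
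$$\chi(z(v))=-\frac d{dv}\Big(\sqrt{\nu+v+\sigma^2}-\sqrt{\nu+v}\Big)^2.$$
By (A.1), it follows that $\lambda\int_0^\infty\chi(z(v))\,dv=\lambda\nu(1/\beta-1)^2=1$. Also,
$$H_\rho(v+\sigma^2)-H_{\bar\rho}(v)=z(v)+\psi_\rho(v+\sigma^2)-\psi_{\bar\rho}(v).$$
Apply (A.4), and bound the convex function $\chi$ from below by its tangent at $z(v)$. This gives
$$\frac\lambda dW_2^2(\rho^{\sigma^2},\bar\rho)\ge1+\lambda\int_0^\infty\kappa(v)\big[\psi_\rho(v+\sigma^2)-\psi_{\bar\rho}(v)\big]dv.$$
Adding $H_\rho(b)=\log s+\psi_\rho(b)$ proves the lemma. ∎

It remains to show that $J\ge0$. We first reduce to Gaussian measures and then treat those directly.

### A.3 Reduction to Gaussian measures

**Lemma A.2.** *Let $\rho\in\mathcal P_2$ and $\nu'=1/I_\rho(b)-b\ge0$. Then $J(\rho)\ge J(N(0,\nu'I))$.*

*Proof.* The function $H_\rho(y)-\log(\nu'+y)$ vanishes at infinity, and its derivative is
$$D(y)=I_\rho(y)-\frac1{\nu'+y}.$$
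Put $K(y)=\lambda\int_{(y-\sigma^2)_+}^y\kappa(v)\,dv$. By Fubini's theorem,
$$J(\rho)-J(N(0,\nu'I))=\int_0^bK(y)D(y)\,dy+\int_b^\infty\big(1-K(y)\big)\big(-D(y)\big)\,dy.\tag{A.5}$$
The interchange is justified because $|D(y)|\le\min(1/y,C/y^2)$ by (A.2), and $K(y)\le C\min(y,1)$.

By (A.3), $D\ge0$ on $(0,b]$. So the first integral in (A.5) is nonnegative.

On $[b,\infty)$, (A.3) gives $1/I_\rho(y)=\nu'+y+g(y)$ with $g$ nonnegative and nondecreasing. Therefore
$$E(y):=-y^2D(y)=\frac y{\nu'+y}\cdot\frac{y\,g(y)}{\nu'+y+g(y)}$$
is nonnegative and nondecreasing on $[b,\infty)$.

Next we bound $K$. We have
$$\kappa(v)\le\frac{\sigma^2}{2\sqrt{v(v+\sigma^2)}}=\sigma^2\frac d{dv}\operatorname{arsinh}\sqrt{v/\sigma^2}.$$
Together with $\lambda\sigma^2\le\sqrt2$, this gives
$$K(\sigma^2z)\le\sqrt2\Big(\operatorname{arsinh}\sqrt z-\operatorname{arsinh}\sqrt{(z-1)_+}\Big).$$
The right side increases on $[0,1]$. It decreases on $[1,\infty)$, because $\operatorname{arsinh}\sqrt z$ is concave. Its values at $z=9/16$, $1$ and $5/4$ are, respectively,
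$$\sqrt2\log2<1,\qquad\sqrt2\log(1+\sqrt2)<\tfrac54,\qquad\sqrt2\log\varphi<0.69.$$
Thus $1-K$ is nonnegative below $9\sigma^2/16$, is at least $-1/4$ everywhere, and is at least $0.31$ above $5\sigma^2/4$. Note that $b=\sigma^2\beta/(1+\beta)<9\sigma^2/16$. Since $E$ is nonnegative and nondecreasing, the second integral in (A.5) is at least
$$E\Big(\frac{5\sigma^2}4\Big)\left[-\frac14\int_{9\sigma^2/16}^{5\sigma^2/4}\frac{dy}{y^2}+0.31\int_{5\sigma^2/4}^\infty\frac{dy}{y^2}\right]=\frac{E(5\sigma^2/4)}{\sigma^2}\Big[-\frac{11}{45}+0.248\Big]\ge0.\qquad∎$$

### A.4 Gaussian measures

**Lemma A.3.** *For every $\nu'\ge0$, we have $J(N(0,\nu'I))\ge0$.*

*Proof.* Write $G(a)=J(N(0,(\nu+a)I))$ for $a\ge-\nu$. With $\ell=\nu+v$,
$$G(a)=\log\Big(1+\frac as\Big)+\lambda\int_\nu^\infty\kappa(\ell-\nu)\Big[\log\Big(1+\frac a{\ell+\sigma^2}\Big)-\log\Big(1+\frac a\ell\Big)\Big]d\ell.$$
This function is continuous on $[-\nu,\infty)$, and $G(0)=0$. It suffices to show that $G'\le0$ on $(-\nu,0)$ and $G'\ge0$ on $(0,\infty)$.

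Consider the measure
$$\frac{\lambda s\sigma^2\,\kappa(\ell-\nu)}{\ell(\ell+\sigma^2)}\,d\ell\qquad\text{on }(\nu,\infty).$$
Under the substitution $\ell=\sigma^2y^2/(1-y^2)$, it becomes $\lambda s\,(y^{-2}-1)\,dy$ on $(\beta,1)$. Its mass is $\lambda s(1-\beta)^2/\beta=1$. Let $V$ be a random variable with this law on $(\nu,\infty)$. Differentiating under the integral gives
$$s\,G'(a)=\frac1{1+a/s}-\mathbb E\,\frac1{(1+a/V)\big(1+a/(V+\sigma^2)\big)}.\tag{A.6}$$

Define $\tilde V$ by $1/\tilde V=1/V+1/(V+\sigma^2)$. In the variable $y$, it equals $\sigma^2y^2/(1-y^4)$. With $q=(1-\beta)/(1+\beta)$, we compute
$$\mathbb E\tilde V=\lambda s\sigma^2\int_\beta^1\frac{dy}{1+y^2}=s\,\frac{\arctan q}q\le s,$$
$$\mathbb E\frac1V=\frac{\lambda s}{\sigma^2}\int_\beta^1\frac{(1-y^2)^2}{y^4}\,dy=\frac{\lambda s}{\sigma^2}\cdot\frac{(1-\beta)^3(1+3\beta)}{3\beta^3}=\frac1s\cdot\frac{1+3\beta}{3\beta(1+\beta)}\ge\frac1s.$$
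The last step uses $3\beta^2\le1$.

If $a>0$, the function $v\mapsto v/(v+a)$ is concave and increasing. So the expectation in (A.6) is at most
$$\mathbb E\frac1{1+a/\tilde V}\le\frac1{1+a/\mathbb E\tilde V}\le\frac1{1+a/s}.$$
If $-\nu<a<0$, the function $z\mapsto1/(1+az)$ is convex and increasing on $(0,1/\nu)$. So the expectation in (A.6) is at least
$$\mathbb E\frac1{1+a/V}\ge\frac1{1+a\,\mathbb E[1/V]}\ge\frac1{1+a/s}.$$
In both cases $G'$ has the required sign. ∎

### Proof of Proposition 3.3

Lemmas A.2 and A.3 give $J(\rho)\ge0$, so Lemma A.1 gives (3.5). For $\rho=\bar\rho=N(0,\nu I)$, the left side of (3.5) equals $\log s+\lambda(\sqrt{\nu+\sigma^2}-\sqrt\nu)^2=\log s+1$. ∎

## B Proof of the lower bound in Theorem 3.1

### B.1 Choice of constants

Write $r=r(b)$ and $T=1+b+r$.

**Lemma B.1.** *There are $\beta\in(0,3-2\sqrt2]$, $p>0$ and positive numbers $\gamma_0,\gamma_1,\gamma_2$ summing to one such that, with the constants (3.4) and $\Gamma=\gamma_0+\gamma_2$,*
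$$\text{(a) }\ b+(\gamma_1/\gamma_2)^2=\sigma^2,\qquad\text{(b) }\ Tp=s,\qquad\text{(c) }\ \gamma_0\gamma_2=\lambda p,\qquad\text{(d) }\ \Gamma(\Gamma r+\gamma_2\sigma^2)=2p.$$

*Proof.* **Case $b\ge4$.** Let $w=w(b)=r$ and $\beta=1-w$. Then $b=w^2/\beta=(1-\beta)^2/\beta$, so $b\ge4$ gives $\beta\le3-2\sqrt2$. Since $b\ge4$, there is also $\gamma_0\in(0,1)$ with
$$\gamma_0(1-\gamma_0)=1/b.$$
Set $\gamma_1=(1-\gamma_0)w$, $\gamma_2=(1-\gamma_0)\beta$ and $p=w$. Then
$$s=w/\beta,\qquad\nu=w,\qquad T=1/\beta,\qquad(\gamma_1/\gamma_2)^2=b/\beta,\qquad\gamma_0\gamma_2=\beta/b.$$
These give (a), (b) and (c). Since $w+\sigma^2=w/\beta^2$, the left side of (d) is
$$w(\gamma_0+\gamma_2)\Big(\gamma_0+\frac{\gamma_2}{\beta^2}\Big)=w\Big[\Big(\gamma_0+\frac{\gamma_2}\beta\Big)^2+\gamma_0\gamma_2\Big(\frac1\beta-1\Big)^2\Big]=w(1+1).$$

**Case $b<4$.** Take $\beta=x/(4+3x)$, which is below $3-2\sqrt2$ because $x<\sqrt2$. By (3.1), (3.2) and (3.4),
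$$T=(1+x)^2,\quad s=\frac{2x(1+x)^2}{2+x},\quad\sigma^2=\frac{16(1+x)^3}{4+3x},\quad\lambda=\frac{4+3x}{8(1+x)^2(2+x)}.\tag{B.1}$$
Set
$$p=\frac{2x}{2+x},\quad\gamma_0=\frac{4+3x}{2(1+x)(2+x)},\quad\gamma_1=\frac x{2+x},\quad\gamma_2=\frac x{2(1+x)(2+x)}.$$
Then $\Gamma=2/(2+x)=1-\gamma_1$ and $\gamma_1/\gamma_2=2(1+x)$. Identities (a), (b) and (c) follow by substitution. For (d),
$$\Gamma r+\gamma_2\sigma^2=\frac{2x\big[4+2x-x^2+4(1+x)^2\big]}{(2+x)(4+3x)}=2x,$$
and $2x\Gamma=2p$. ∎

### B.2 One generation

Fix a procedure. Draw $\theta$, independently of the seed and the noise, from a prior $\pi$ with finite entropy and finite second moment. For a random vector $X\in\mathbb R^d$, write
$$\|X\|^2=\frac1d\mathbb E|X|^2,\qquad\bar h(X\mid\cdot)=\frac2d\,h(X\mid\cdot\,,\text{seed})-\log(2\pi e).$$
Because Gaussians maximize entropy, $\bar h(X\mid W)\le\log\|X-F\|^2$ whenever $F$ is a function of $W$ and the seed.

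Let $e_t=\hat\theta_t-\theta$ and $\bar R_t=\|e_t\|^2$. Let $\rho_t$ be the conditional law of $e_t$ given $\theta$ and the seed. Define
$$\Delta(\pi)=\log(1+\|\theta\|^2)-\bar h(\theta),\qquad a_0=\frac{\Gamma\gamma_0}p,\qquad a_1=\frac1T+\frac{\Gamma\gamma_2}p.$$

**Lemma B.2.** *If $\bar R_{t-1}$ and $\bar R_t$ are finite, then*
$$a_0(\bar R_t-r)+a_1(\bar R_{t-1}-r)+\Delta(\pi)\ \ge\ \mathbb E\Phi(\rho_{t-1})-\mathbb E\Phi(\rho_t).$$

*Proof.* Given $\theta$ and the seed, $Y_t$ and $Z_t$ are independent. We have $\bar h(Y_t\mid\theta)=0$ and $\bar h(Z_t\mid\theta)=\mathbb EH_{\rho_{t-1}}(b)$. Expanding the joint entropy of $(\theta,Y_t,Z_t)$ in two orders gives
$$\bar h(\theta)+\mathbb EH_{\rho_{t-1}}(b)=\bar h(Y_t)+\bar h(Z_t\mid Y_t)+\bar h(\theta\mid Y_t,Z_t).$$
The left side is finite by (A.2). We bound the three terms on the right.

The first is at most $\log(1+\|\theta\|^2)$. The second is at most $\log\|Z_t-Y_t\|^2=\log(1+b+\bar R_{t-1})$. For the third, we estimate $\theta$ by $\gamma_0\hat\theta_t+\gamma_1Y_t+\gamma_2Z_t$, which is a function of $(Y_t,Z_t)$ and the seed. The error of this estimate is $\gamma_0e_t+\gamma_2\xi_t$, where
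$$\xi_t=e_{t-1}+\tilde\varepsilon_t+(\gamma_1/\gamma_2)\varepsilon_t.$$
Now use $\log y\le\log y_0+y/y_0-1$ with $y_0=T$ and with $y_0=p$. By Lemma B.1(b),
$$\mathbb EH_{\rho_{t-1}}(b)\le\Delta(\pi)+\log s-2+\frac{1+b+\bar R_{t-1}}T+\frac{\|\gamma_0e_t+\gamma_2\xi_t\|^2}p.\tag{B.2}$$

By Lemma B.1(a), the conditional law of $\xi_t$ given $\theta$ and the seed is $\rho_{t-1}^{\sigma^2}$. Hence
$$\|\xi_t\|^2=\bar R_{t-1}+\sigma^2,\qquad\|e_t-\xi_t\|^2\ge\frac1d\,\mathbb EW_2^2\big(\rho_{t-1}^{\sigma^2},\rho_t\big).$$
We also have the identity
$$\|\gamma_0e_t+\gamma_2\xi_t\|^2=\Gamma\big(\gamma_0\|e_t\|^2+\gamma_2\|\xi_t\|^2\big)-\gamma_0\gamma_2\|e_t-\xi_t\|^2.$$
Substitute these into (B.2) and use Lemma B.1(c) and (d). The result is
$$\mathbb E\Big[H_{\rho_{t-1}}(b)+\frac\lambda dW_2^2\big(\rho_{t-1}^{\sigma^2},\rho_t\big)\Big]\le\Delta(\pi)+\log s+1+a_0(\bar R_t-r)+a_1(\bar R_{t-1}-r).$$
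Applying Proposition 3.3 inside the expectation proves the lemma. ∎

### B.3 Summing over generations

Suppose that a procedure satisfies $\sup_\theta\limsup_tR_t(\theta)<r'<\infty$. The measurable sets
$$\Theta_N=\{\theta:R_t(\theta)\le r'\text{ for all }t\ge N\}$$
then increase to $\mathbb R^d$. Fix $B>0$. For large $N$, let $\pi_N$ be $N(0,BI)$ conditioned on $\Theta_N$. By dominated convergence, its entropy and second moment converge to those of $N(0,BI)$. Hence $\Delta(\pi_N)\to\log(1+1/B)$.

Under $\pi_N$ we have $\bar R_t\le r'$ for all $t\ge N$, and therefore $|\mathbb E\Phi(\rho_t)|\le C_{b,\beta}(1+r')$. Average Lemma B.2 over $t=N+1,\dots,N+L$ and let $L\to\infty$. The right side telescopes and tends to zero, so
$$(a_0+a_1)(r'-r)+\Delta(\pi_N)\ge0.$$
Letting $N\to\infty$ and then $B\to\infty$ gives $r'\ge r$. Thus $\mathcal R_d(b)\ge r(b)$. ∎

## C Proofs of Theorem 3.2 and Theorem 3.1

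In this appendix and the next, $b<4$ and $C$ denotes an absolute constant. The first generation of a cycle ignores its synthetic data, so all cycles have the same law. We analyze one cycle and index its generations by $j=1,\dots,P$.

### C.1 Acquisition

**Lemma C.1.** *The coordinates of $\mu_k-\theta$ are i.i.d., with a law that depends on neither $\theta$ nor $d$. They have a finite fourth moment and a second moment $\eta\le C/k$. Each generation $j<k$ has risk at most $Ck^{16}$.*

*Proof.* For $2\le j\le k$, step 2 gives
$$\frac{Z_j-Y_j}A=\frac{\mu_{j-1}-Y_j+\tilde\varepsilon_j}A+[\mu_{j-1}+\tau]_A.$$
Step 1 therefore reads
$$\mu_j=Y_j+\Big(1-\frac1j\Big)[G_j]_A,\qquad G_j=\mu_{j-1}-Y_j+\frac{\mu_{j-1}-Y_j+\tilde\varepsilon_j}A.$$
This is a coordinatewise recursion for $\mu_j-\theta$ that does not involve $\theta$, which proves the first claim.

Fix one coordinate. Since $|[y]_A|\le|y|$, both $\|G_j\|_{L^4}$ and $\|\mu_j-\theta\|_{L^4}$ are at most $(1+1/A)\|\mu_{j-1}-\theta\|_{L^4}+C$. As $A\ge k$, both are at most $Ck$ for $j\le k$. The bound on the risks follows because $|A[y]_A|\le k^8/2$.

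Let $\Xi_j=[G_j]_A-(\mu_{j-1}-Y_j)$. We have
$$|[y]_A-y|\le2|y|\,\mathbf 1\{|y|\ge A/2\}\le4y^2/A,$$
so $\|\Xi_j\|_{L^2}\le Ck^2/A=C/k^2$. The recursion can be written as $j\mu_j=(j-1)\mu_{j-1}+Y_j+(j-1)\Xi_j$. Summing it gives
$$\|\mu_k-\theta\|_{L^2}\le\Big\|\frac1k\sum_{j=1}^k\varepsilon_j\Big\|_{L^2}+\sum_{j=2}^k\|\Xi_j\|_{L^2}\le\frac1{\sqrt k}+\frac Ck.\qquad∎$$

### C.2 Maintaining the codeword

Take $\beta,c,\alpha$ from (3.3) and $s,\nu$ from (3.4). Put $\delta=1-c=(2-x^2)/(2+x)>0$. The formula for $s$ in (B.1) gives $c^2=\beta s/(1-\beta)$ and $s=x^2+(1+c)x$. Consequently,
$$\alpha+\beta c=c,\qquad\alpha^2+\beta^2s=\nu,\qquad\delta x+\nu=r(b).\tag{C.1}$$
Define
$$F(u)=\frac{(c+x)^2u+x^2+s}{(1+x)^2}.$$
Then $(1+x)^2\big(u-F(u)\big)=(1+c+2x)(\delta u-x)$. In particular, $F(u)<u$ whenever $u>x/\delta$.

**Lemma C.2.** *Fix $u>x/\delta$. Take $k$ large enough that $\sqrt{F(u)}+\sqrt\eta<\sqrt u$, and fix $P>k$. For each $k\le j\le P$,*
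$$\limsup_{d\to\infty}\frac1d\mathbb E|\hat\theta_j-\theta|^2\le(\delta\sqrt u+\sqrt\eta)^2+\nu.$$

*Proof.* **The ideal process.** Let $\hat\theta_j^\circ$ be the process driven by the same noise, but with $\hat U$ replaced by $U$ in step 4. Put $S=\mu_k-U$ and $e=\mu_k-\theta$. By the definition of $Q$, we always have $|S|\le\sqrt{ud}$. Define
$$L_k=\sqrt\nu\,\zeta,\qquad L_j=\alpha\varepsilon_j+\beta(L_{j-1}+\tilde\varepsilon_j)\quad(j>k).$$
By (C.1) and $s=\nu+b$, each $L_j$ has law $N(0,\nu I)$. It is independent of $(\mu_k,\mathcal C)$. Since $\theta-U=S-e$, induction using (C.1) gives
$$\hat\theta_j^\circ-U=cS-c(1-\beta^{j-k})e+L_j.\tag{C.2}$$
Thus $\hat\theta_j^\circ-\theta=-\delta S+(\delta+c\beta^{j-k})e+L_j$. The coefficient of $e$ lies in $[0,1]$, so
$$\frac1d\mathbb E|\hat\theta_j^\circ-\theta|^2\le(\delta\sqrt u+\sqrt\eta)^2+\nu.\tag{C.3}$$

**Decoding succeeds.** For $j>k$, let $W_j=(\hat\theta_{j-1}^\circ+\tilde\varepsilon_j+xY_j)/(1+x)$ be the input to $Q$ along the ideal process. By (C.2),
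$$W_j-U=\frac{(c+x)S+(L_{j-1}+\tilde\varepsilon_j+x\varepsilon_j)}{1+x}-\frac{x+c(1-\beta^{j-1-k})}{1+x}\,e.$$
The vector $L_{j-1}+\tilde\varepsilon_j+x\varepsilon_j$ has law $N(0,(s+x^2)I)$ and is independent of $S$. The coefficient of $e$ is at most one in absolute value. The law of large numbers therefore gives
$$|W_j-U|/\sqrt d\le\sqrt{F(u)}+\sqrt\eta+o_{\mathbb P}(1).$$
Choose $u'<u$ with $\sqrt{F(u)}+\sqrt\eta<\sqrt{u'}$. Then $|W_j-U|\le\sqrt{u'd}$ with probability tending to one.

The codebook $\mathcal C$ is independent of $\mu_k$. With probability $1-e^{-d}$, it has a point within $\sqrt{ud}$ of $\mu_k$, and $U$ is then its nearest point. Condition on this event, on $\mu_k$ and $U$, and on $\zeta$ and the later noise. This fixes every $W_j$. The remaining points of $\mathcal C$ form a Poisson process of the original intensity outside the ball of radius $|S|$ about $\mu_k$. The expected number of them within $\sqrt{u'd}$ of $W_j$ is at most
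$$d\,(u'/u)^{d/2}\longrightarrow0.$$
Since $P$ is fixed, a union bound shows that $Q(W_j)=U$ for all $k<j\le P$ with probability tending to one. On this event, induction on $j$ gives $\hat\theta_j=\hat\theta_j^\circ$ for all $k\le j\le P$.

**Failures are negligible.** We always have $|Q(y)-y|\le\sqrt{ud}$, and the three weights in step 4 are positive and sum to one. Hence
$$|\hat\theta_k-\theta|\le\sqrt{ud}+|e|+|L_k|,\qquad|\hat\theta_j-\theta|\le\sqrt{ud}+|\varepsilon_j|+|\tilde\varepsilon_j|+|\hat\theta_{j-1}-\theta|\quad(j>k).$$
So $d^{-2}\,\mathbb E|\hat\theta_j-\theta|^4$ is bounded in $d$. By the Cauchy–Schwarz inequality, the failure event contributes $o(1)$ to the risk. Together with (C.3), this proves the lemma. ∎

### Proof of Theorem 3.2

Replacing $(\theta,\tau,\mathcal C)$ by $(\theta+y,\ \tau-y\bmod A,\ \mathcal C+y)$ shifts every published estimate by $y$ and preserves the law of the seed. So the law of the error does not depend on $\theta$. For $t\ge P$, the position of generation $t$ in its cycle is uniform on $\{1,\dots,P\}$, so this law does not depend on $t$ either. By Lemmas C.1 and C.2,
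$$\limsup_{d\to\infty}R_t(\theta)\le\frac{Ck^{17}}P+(\delta\sqrt u+\sqrt\eta)^2+\nu.$$
Choose $u$ slightly above $x/\delta$, then $k$ large, and then $P$ large. The right side can be made arbitrarily close to $\delta x+\nu$, which equals $r(b)$ by (C.1). ∎

### Proof of Theorem 3.1

Appendix B gives $\mathcal R_d(b)\ge r(b)$ for all $d$ and all $b>0$. For $b\ge4$, the weighted rule attains $w(b)=r(b)$, which proves (i). For $b<4$, Theorem 3.2 gives the limit in (ii). Finally, (3.1) and (3.2) give
$$r^2+br-b=r\,x(x+2)-b=-\frac{x(2-x^2)^2}{4+3x}<0.$$
Since $w(b)$ is the positive root of $w^2+bw-b$, it follows that $r(b)<w(b)$. ∎

## D Details of Section 5

### Proof of Theorem 5.1

Equation (3.1) gives $x\le b\le1/2$. Hence
$$\frac{r(b)}b=\frac{4+2x-x^2}{4(1+x)^2}\ge\frac49,$$
and the lower bound follows from Theorem 3.1.

For the upper bound, take $k=\lceil1/b\rceil$, $P=k^{18}$ and $q=4\sqrt{b\log P}$. Let $\operatorname{rd}$ round each coordinate to the nearest multiple of $q$. Run Algorithm 1 with two changes: step 3 publishes $\operatorname{rd}(\mu_k)$, and step 4 publishes $\operatorname{rd}(Z)$. Then, almost surely,
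$$\hat\theta_j=\operatorname{rd}(\mu_k)+\sum_{i=k+1}^j\operatorname{rd}(\tilde\varepsilon_i)\qquad(k\le j\le P).$$
The terms of the sum are symmetric and independent of each other and of $\mu_k$. For $G\sim N(0,b)$, the Cauchy–Schwarz inequality and the Gaussian tail bound give
$$\mathbb E\operatorname{rd}(G)^2\le4\,\mathbb E\big[G^2\mathbf 1\{|G|\ge q/2\}\big]\le Cb\,e^{-q^2/(16b)}=Cb/P.$$
By Lemma C.1, each position $j\ge k$ therefore has risk at most $C(1/k+q^2+b)$. The positions $j<k$ contribute at most $Ck^{17}/P=C/k$ to the average over a cycle. Hence $R_t(\theta)\le Cb\log(1/b)$ for all $\theta$ and all $t\ge P$. ∎

### Proof of Corollary 5.2

Write the thin singular value decomposition as $\mathbf X=\mathbf U\mathbf D\mathbf W^\top$, with $\mathbf D$ invertible of size $d$. Set
$$\theta=\mathbf D\mathbf W^\top\omega/\varsigma,\qquad\hat\theta_t=\mathbf D\mathbf W^\top\hat\omega_t/\varsigma,\qquad Y_t=\mathbf U^\top y_t/\varsigma,\qquad Z_t=\mathbf U^\top\tilde y_t/\varsigma.$$
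These variables follow (2.1) with $b=1$. The components of the labels orthogonal to the columns of $\mathbf U$ are independent noise and can be included in the seed. As $\omega$ varies, $\theta$ ranges over $\mathbb R^d$, and $|\mathbf X(\hat\omega_t-\omega)|^2=\varsigma^2|\hat\theta_t-\theta|^2$. The lower bound now follows from Theorem 3.1.

For the upper bound, add a uniformly random orthogonal matrix $O$ to the seed. Run Algorithm 1 on $(OY_t,OZ_t)$ and multiply its output by $O^\top$. By Theorem 3.2, the law of the error in the rotated coordinates does not depend on $O\theta$, so that error is independent of $O$. Therefore $e_t=\hat\theta_t-\theta$ is rotation invariant. For $t\ge P$ it satisfies
$$\mathbb Ee_t=0,\qquad\mathbb Ee_te_t^\top=R_tI,\qquad R_t\le r(1)+\epsilon.$$
Publish $\hat\omega_t=\varsigma\mathbf W\mathbf D^{-1}\hat\theta_t$. Then $\hat\omega_t-\omega=-(I-\mathbf W\mathbf W^\top)\omega+\varsigma\mathbf W\mathbf D^{-1}e_t$, and so
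$$\mathbb E\|\hat\omega_t-\omega\|_\Sigma^2=\mathsf B+R_t\,\varsigma^2\operatorname{Tr}\big[\mathbf W\mathbf D^{-2}\mathbf W^\top\Sigma\big]=\mathsf B+R_t\mathsf V.\qquad∎$$
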